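# An Alon–Boppana theorem and a deterministic semicircle law for the normalized Laplacian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\lambda$ be the largest distance from $1$ of a nontrivial eigenvalue of the normalized Laplacian $\mathcal L$ of a multigraph with $n$ vertices and average degree $\bar d=n^{o(1)}$. Suppose that all but $o(n)$ degrees are much larger than $\sqrt{\bar d}$. We prove that $\lambda\ge(2-o(1))/\sqrt{\bar d}$, and that every such degree sequence has a realization attaining this bound. Moreover, along every sequence of graphs attaining it, the spectral distribution of $\sqrt{\bar d}\,(I-\mathcal L)$ converges to the semicircle law. The scale $\sqrt{\bar d}$, known from the semicircle law for the Chung–Lu model, is sharp: there are graphs with minimum degree any given multiple of $\sqrt{\bar d}$ for which the constant is smaller than $2$. For graphs of maximum degree $o(n)$, we also find the exact Alon–Boppana constant for several infinite families of fixed minimum and average degrees. With average degree at most $d$, where $d\ge2$, and no condition on the minimum degree, the constant is $1/\sqrt{d-1}$.

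## 1. Introduction

For regular graphs, random matrix theory and extremal graph theory give the same answer. The Alon–Boppana theorem [18] says that no large $d$-regular graph has a narrower nontrivial spectrum than the Kesten–McKay law. Random regular graphs attain this limit [12], and every sequence of graphs attaining it obeys the Kesten–McKay law [1]. This paper proves counterparts of these three statements for graphs with heterogeneous degrees.

Let $G$ be a graph on $[n]$ with adjacency matrix $A$, degree matrix $D=\operatorname{diag}(d_x)$ and average degree $\bar d$. Write
$$
M=D^{-1/2}AD^{-1/2},\qquad \mathcal L=I-M,\qquad \lambda(G)=\max\{\lambda_2,-\lambda_n\},
$$
where $1=\lambda_1\ge\dots\ge\lambda_n$ are the eigenvalues of $M$. Thus $1-\lambda_2$ is the spectral gap of $\mathcal L$, and $\lambda(G)$ is the rate of convergence of the simple random walk.

### The Chung–Lu model

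Consider a random graph with expected degrees $w_x$ of mean $\bar w$. Chung, Lu and Vu [10] found a semicircle of radius $2/\sqrt{\bar w}$ for a proxy of $M$, under the condition
$$
w_{\min}\gg\sqrt{\bar w}. \tag{1}
$$
Chen, Chen and Zhu [8] recently proved this law for $M$ itself, and proposed replacing (1) by a condition on the lower tail of the degrees.

The radius depends only on the average degree, however heterogeneous the degrees are. We show that this reflects an extremal principle. Under a lower-tail version of (1), no graph with $\bar d=n^{o(1)}$ has a narrower spectrum, and every graph whose spectrum is this narrow obeys the semicircle law.

The scale in (1) also has a deterministic meaning. A set of order $n$ vertices of degree $k$ has stationary mass of order $k/\bar d$. Expansion forces it to span its share of edges when this mass is much larger than $\lambda\asymp\bar d^{-1/2}$, that is, when $k\gg\sqrt{\bar d}$. At smaller degrees some of these edges can be redirected to hubs, which narrows the spectrum.

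### Alon–Boppana bounds for irregular graphs

Greenberg [13] bounded nontrivial eigenvalues from below by the spectral radius of the universal cover. For the adjacency matrix, Hoory [14] and Jiang [16] estimated this radius in terms of the degrees. Weighted versions appear in [19, 20].

For $\mathcal L$, Young [22] showed that the natural guess $\lambda_2\ge 2\sqrt{\bar d-1}/\bar d-o(1)$ is false. He proved a bound with leading term $2\sqrt{\bar d-1}/\tilde d$, where $\tilde d=\sum d_x^2/\sum d_x$. The ratio $\tilde d/\bar d$ can be arbitrarily large. Chung [9] and Wang and Zhang [21] obtained related bounds; see also the discussion in [16, Section 6].

In the other direction, Cohen and Maor showed that every degree sequence with $\bar d\ge 2$ has a multigraph realization whose second eigenvalue is at most the Ramanujan value for $\bar d$. They also gave degree sequences for which one can do better; see [11, Section 4.1] for both results.

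We prove a lower bound on $\lambda(G)$ that reduces to the Alon–Boppana bound for regular graphs and is exact for infinitely many irregular parameter choices. It needs no assumption on the girth or the maximum degree. Together with our constructions, it identifies the minimum degree at which the Ramanujan value becomes an asymptotic lower bound.

### Notation

Graphs have no isolated vertices, and may have loops and multiple edges unless called simple. A loop contributes $2$ to $A_{xx}$. Each edge gives two directed edges $e,\bar e$, and $o(e),t(e)$ denote the origin and terminus of $e$. We put
$$
\mathrm{vol}=n\bar d,\qquad \pi_x=d_x/\mathrm{vol},\qquad v=(\sqrt{\pi_x})_x,\qquad m_e=(d_{o(e)}d_{t(e)})^{-1/2},
$$
so that $\lambda(G)=\|M-vv^\top\|$. For $S\subset[n]$, the set of directed edges within $S$ is $\vec E(S)$. The principal submatrix of $X$ on $S$ is $X_S$, padded with zeros when convenient. The semicircle law on $[-2,2]$ is $\mu_{\rm sc}$, and its moments are $c_k$. Dependence on $n$ is usually suppressed.

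### Organization of the paper

Section 2 states the results and Section 3 collects the tools. Theorems 1 and 2 are proved in Section 4, Theorem 3 in Section 5, and Theorem 4 in Section 6.

## 2. Main Results

### 2.1 Graphs with given degrees

In this subsection $n\to\infty$ and
$$
\log\bar d=o(\log n). \tag{2}
$$

**Theorem 1 (Alon–Boppana bound for $\mathcal L$).** *Assume (2), and let $\alpha_k$ be the proportion of vertices of degree at least $k$. Then $\lambda=\lambda(G)$ satisfies, uniformly in $k\ge1$,*
$$
\Big(\frac\lambda2+\frac1k\Big)^2\ \ge\ \frac{(1+\lambda)\alpha_k-o(1)}{\bar d}.
$$
*In particular, $\lambda\ge(2-o(1))/\sqrt{\bar d}-2/d_{\min}$.*

For $d$-regular graphs with $d$ fixed, the choice $k=d$ gives $\lambda\ge2\sqrt{d-1}/d-o(1)$. In general, Theorem 1 gives $\lambda\ge(2-o(1))/\sqrt{\bar d}$ under the lower-tail condition
$$
\#\{x: d_x\le K\sqrt{\bar d}\,\}=o(n)\qquad\text{for every fixed }K. \tag{3}
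$$
Note that (3) forces $\bar d\to\infty$. The next theorem describes the case of equality.

**Theorem 2 (Deterministic semicircle law).** *Let $G_n$ be any graphs satisfying (2), (3) and $\sqrt{\bar d}\,\lambda(G_n)\to2$. Then the empirical spectral distribution of $\sqrt{\bar d}\,(I-\mathcal L)$ converges weakly to $\mu_{\rm sc}$.*

Such graphs exist for every admissible degree sequence.

**Theorem 3 (Optimal expansion).** *Let $(d_x)_{x\in[n]}$ be positive integers with even sum that satisfy (2) and (3). Then*
$$
\min_G\lambda(G)=\frac{2+o(1)}{\sqrt{\bar d}},
$$
*where the minimum is over all multigraphs with exactly these degrees.*

**Remark 1 (Comparison with earlier work).** Theorem 2 is modeled on the rigidity theorems of Abért, Glasner and Virág [1] and of Huang and Rahman [15], which concern a fixed degree or a fixed universal cover. Here the degrees diverge and no local structure is prescribed. Unlike the Cohen–Maor bound on $\lambda_2$, Theorem 3 is asymptotic and needs (2) and (3). In return, it controls both ends of the spectrum and has a matching lower bound.

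**Remark 2.** Some sparsity condition is needed, since Paley graphs have $\lambda\sim(2\bar d)^{-1/2}$. If $\max d_x\le\sqrt n$, then by Lemmas 1 and 5 below, large random lifts turn the multigraphs of Theorem 3 into simple graphs with the same degree distribution and the same bound.

### 2.2 Graphs with given minimum and average degree

Fix an integer $\delta\ge1$ and a real number $d\ge\delta$. Consider all sequences of graphs with $n\to\infty$, minimum degree at least $\delta$, average degree at most $d$, and maximum degree $o(n)$. Define
$$
\Lambda(\delta,d)=\inf\,\liminf\lambda(G),\qquad \Lambda_2(\delta,d)=\inf\,\liminf\lambda_2(G),
$$
where the infima are over these sequences.

**Theorem 4 (Exact constants).**

*(a) If $d\ge2\delta+2$, or if $\delta=1$ and $d\ge2$, then $\Lambda_2(\delta,d)=(d-\delta)^{-1/2}$. If $d\ge\delta(\delta+1)$, then $\Lambda(\delta,d)$ has the same value. In particular,*
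$$
\Lambda(1,d)=\Lambda_2(1,d)=\frac1{\sqrt{d-1}}\qquad\text{for all real }d\ge2.
$$

*(b) If $q^2$ is an integer and $3\le q\le\sqrt\delta-1$, then*
$$
\Lambda\Big(\delta,\frac{\delta(\delta+2q)}{(q+1)^2}\Big)=\frac{2q}{\delta}.
$$

*(c) If $d$ is an integer and $\delta<d\le\frac32\delta-2$, then $\Lambda_2(\delta,d)=2\sqrt{2\delta-d-1}/\delta$.*

*These values are unchanged if only simple graphs are allowed.*

Part (b) gives irregular cases of equality in Theorem 1. For example, $\Lambda(16,22)=3/8$, while the Ramanujan value for degree $22$ is $0.416\ldots$.

**Corollary 1 (The threshold $\sqrt d$).** *Let $d\to\infty$ and $\delta/\sqrt d\to\kappa\in[0,\infty]$. Then*
$$
\sqrt d\,\Lambda(\delta,d)\longrightarrow
\begin{cases}
1,&\kappa\le1,\\
2-2/\kappa,&\kappa=1+\sqrt j,\quad j=9,10,11,\dots,\\
2,&\kappa=\infty.
\end{cases}
$$
*Moreover, $\limsup\sqrt d\,\Lambda(\delta,d)<2$ for every finite $\kappa$.*

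**Remark 3 (Optimality).** Among conditions on the minimum degree, the analogue of (1) is therefore necessary and sufficient for the constant $2$. We do not prove that (3) is necessary for each individual degree sequence, and we do not determine $\Lambda$ and $\Lambda_2$ for all pairs $(\delta,d)$.

## 3. Preliminaries

For $S\subset[n]$, let $T_S$ be the union of the universal covering trees of the components of the subgraph induced on $S$. Give each lift of $e$ the weight $m_e$, computed from the degrees in $G$. Let $\widetilde M$ be the weighted adjacency operator of $T_S$, and let $\rho_S=\|\widetilde M\|\le1$. We write $\rho=\rho_{[n]}$.

We need a form of Greenberg's theorem [13] that is uniform in the degrees.

**Lemma 1.** *Let $n\to\infty$ and $\pi_*=\max_{x\in S}\pi_x$.*

*(i) If (2) holds and $\pi_*\le n^{-1/2}$, then $\rho_S\le(1+o(1))\lambda+o(\bar d^{-1/2})$, uniformly in $S$.*

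*(ii) If $\pi_*\to0$, then $\rho_S\le\lambda_2+o(1)$.*

*Proof.* Let $R\ge3$ be an integer. Let $\mu_j$ be the largest norm of the restriction of $\widetilde M$ to a ball of radius $j$, so that $\mu_0=0$. We claim that some ball has norm $\mu\ge(1-2/R)\rho_S$ and a unit Perron vector $\phi$ with $\phi_o^2\ge(1+R^4)^{-1}$ at its center $o$. This is trivial if $\rho_S=0$, so assume $\rho_S>0$.

Root each tree. Deleting the edges whose depth lies in a given class modulo $R+1$ leaves trees of height at most $R$. The $R+1$ operators so obtained sum to $R\widetilde M$. Hence $\mu_R\ge R\rho_S/(R+1)$.

Choose $j\in\{0,\dots,R\}$ maximizing $\mu_j-j\rho_S/R^2$. Then
$$
\mu_j\ge(1-2/R)\rho_S,\qquad j\ge1,\qquad\mu_j-\mu_{j-1}\ge\rho_S/R^2 .
$$
Take a ball of radius $j$ and norm $\mu=\mu_j$, and let $\phi'$ be its Perron vector with the center removed. The eigenvalue equation reads $(\mu-M')\phi'=\phi_o b$, where $\|M'\|\le\mu_{j-1}$ and $\|b\|\le\rho_S$. Thus $\|\phi'\|\le R^2\phi_o$, which proves the claim.

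Let $x\in S$ be the image of $o$. Closed walks at $o$ project injectively to closed walks at $x$ of the same weight. Therefore
$$
\frac{\mu^{2R}}{1+R^4}\le(M^{2R})_{xx}\le\pi_*+\lambda^{2R},\qquad
\frac{(1+\mu)^{R}}{1+R^4}\le((I+M)^R)_{xx}\le2^R\pi_*+(1+\lambda_2)^R .
$$
For (i), take $R=\lfloor(\log n/\log(2\bar d))^{1/2}\rfloor\to\infty$ in the first inequality. Then $\pi_*^{1/(2R)}\le(2\bar d)^{-R/4}=o(\bar d^{-1/2})$. For (ii), let $n\to\infty$ and then $R\to\infty$ in the second. ∎

The following identities are due to Aomoto [3].

**Lemma 2.** *For $z>\rho_S$ there are numbers $g_x>0$ for $x\in S$, and $\gamma_e=\gamma_{\bar e}>0$ for $e\in\vec E(S)$, such that*
$$
zg_x=1+\sum_{o(e)=x}\gamma_e,\qquad \gamma_e(1+\gamma_e)=m_e^2\,g_{o(e)}g_{t(e)}. \tag{4}
$$

*Proof.* Let $W=(z-\widetilde M)^{-1}$. For a lift $\tilde x$ of $x$ and a lift $(\tilde x,\tilde y)$ of $e$, put $g_x=W_{\tilde x\tilde x}$ and $\gamma_e=m_eW_{\tilde x\tilde y}$. These numbers do not depend on the lift, and they are positive by the Neumann series. The first identity is a diagonal entry of $(z-\widetilde M)W=I$.

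By the Schur complement formula, the inverse of the $2\times2$ block of $W$ at $\{\tilde x,\tilde y\}$ has off-diagonal entry $-m_e$, because no other path joins these vertices. Thus $W_{\tilde x\tilde y}=m_e(g_xg_y-W_{\tilde x\tilde y}^2)$, which is the second identity. ∎

The constructions use three published results.

**Lemma 3 (Benaych-Georges, Bordenave and Knowles [6, Theorem 2.5 and Lemma 4.1]).** *Let $H$ be a real symmetric $N\times N$ matrix with independent centered upper-triangular entries. Assume $\mathbb EH_{xy}^2\le1/N$ and $|H_{xy}|\le1/K$, where $2\le K\le N^{1/13}$. For $t_0>1$, with probability at least $1-CN^{3-cK\log t_0}$, the matrix*
$$
\mathcal H(t)=\operatorname{diag}\Big(1+\sum_y\frac{H_{xy}^2}{t^2-H_{xy}^2}\Big)_x-\Big(\frac{tH_{xy}}{t^2-H_{xy}^2}\Big)_{x,y}
$$
*is invertible for all real $t$ with $|t|\ge t_0$. Here $C,c>0$ are absolute constants.*

**Lemma 4 (Kyng, Luh and Song [17]).** *For vectors $u_e\in\mathbb R^N$ and numbers $p_e\in[0,1]$, there are $a_e\in\{0,1\}$ with*
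$$
\Big\|\sum_e(a_e-p_e)u_eu_e^\top\Big\|\le4\Big\|\sum_ep_e(1-p_e)(u_eu_e^\top)^2\Big\|^{1/2}.
$$

A random $N$-lift of a graph replaces each vertex by $N$ copies and each edge by an independent uniform permutation between the corresponding copies. Its matrix $M$ inherits the eigenvalues of the base graph. The other eigenvalues are called new.

**Lemma 5 (Bordenave and Collins [7, Theorem 2]).** *Fix a graph and $\varepsilon>0$. With probability tending to one as $N\to\infty$, all new eigenvalues of a random $N$-lift have absolute value at most $\rho+\varepsilon$.*

The number of loops and pairs of parallel edges in a random lift is asymptotically Poisson with finite mean, by the usual method of moments. So for large $N$, some lift satisfying the conclusion of Lemma 5 is simple.

## 4. Proof of Theorems 1 and 2

We first outline the argument. Expansion bounds $\sum_e m_e^2$ from below (Lemma 6), and the universal cover bounds it from above (Lemma 7). Together these give Theorem 1. For Theorem 2, we run the proof of Lemma 7 with closed walks in $G$ itself. Near equality forces their generating function to match that of the semicircle law at the spectral edge, and positivity then identifies every moment.

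**Lemma 6.** *If $d_x\ge k$ on $S$, then*
$$
\sum_{e\in\vec E(S)}m_e^2\ \ge\ (1+\lambda)\frac{|S|^2}{\mathrm{vol}}-\frac{\lambda|S|}k .
$$

*Proof.* Apply the inequality $M\succeq(1+\lambda)vv^\top-\lambda I$ to the vector $D^{-1/2}\mathbf 1_S$. ∎

The next lemma is a weighted form of Hoory's bound [14].

**Lemma 7.** *For every $S$,*
$$
\sum_{e\in\vec E(S)}\frac{m_e^2}{\rho_S^2/4+m_e^2}\le|S|.
$$

### 4.1 Proof of Lemma 7

Let $z>\rho_S$. If $x$ is the origin of an edge of $\vec E(S)$, then $zg_x>1$, and (4) gives $\sum_{o(e)=x}\gamma_e/(zg_x-1)=1$. Sum over such $x$, symmetrize in $e$ and $\bar e$, and use the convexity of $s\mapsto1/(\exp(s)-1)$ on $(0,\infty)$:
$$
|S|\ge\sum_e\frac{\gamma_e}2\Big(\frac1{zg_{o(e)}-1}+\frac1{zg_{t(e)}-1}\Big)\ge\sum_e\frac{\gamma_e}{z\sqrt{g_{o(e)}g_{t(e)}}-1}.
$$
By (4) and the arithmetic–geometric mean inequality,
$$
z\sqrt{g_{o(e)}g_{t(e)}}=\frac z{m_e}\sqrt{\gamma_e(1+\gamma_e)}\le1+\gamma_e+\frac{z^2\gamma_e}{4m_e^2}.
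$$
Each summand is therefore at least $m_e^2/(z^2/4+m_e^2)$. Let $z\downarrow\rho_S$. ∎

### 4.2 Proof of Theorem 1

The claim is trivial if $\lambda\ge3/\sqrt{\bar d}$, so assume otherwise. Let $S=\{x:k\le d_x\le\sqrt n\,\bar d\}$. Then $|S|\ge\alpha_kn-\sqrt n$, and we may assume $S\neq\emptyset$. Since $m_e\le1/k$ on $\vec E(S)$, Lemmas 6 and 7 give
$$
\frac{\rho_S^2}4+\frac1{k^2}\ \ge\ \frac1{|S|}\sum_{e\in\vec E(S)}m_e^2\ \ge\ (1+\lambda)\frac{\alpha_k-n^{-1/2}}{\bar d}-\frac\lambda k .
$$
By Lemma 1(i), $\rho_S^2\le\lambda^2+o(1/\bar d)$. Rearranging proves the theorem. ∎

### 4.3 Proof of Theorem 2

By (3), we can let $K\to\infty$ so slowly that $S=\{x:K\sqrt{\bar d}\le d_x\le\sqrt n\,\bar d\}$ has $n-o(n)$ elements. Write $\langle\cdot\rangle$ for the average over $S$. For $x,y\in S$ set
$$
H=\sqrt{\bar d}\,M_S,\qquad w_k(x)=(H^k)_{xx},\qquad V_{xy}=\frac{\bar d\,A_{xy}}{d_xd_y},\qquad s_x=\sum_{y\in S}V_{xy}.
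$$
By Cauchy interlacing and the method of moments, it suffices to show that $\langle w_k\rangle\to c_k$ for every $k$.

For fixed $k$, uniformly in $x\in S$,
$$
0\le w_k(x)\le\bar d^{k/2}(\pi_x+\lambda^k)\le2^k+o(1). \tag{5}
$$
Since $A_{xy}$ is an integer, $V_{xy}\le H_{xy}^2$. For large $n$ we thus have $s_x\le w_2(x)\le5$ and $V_{xy}\le H_{xy}/K\le3/K$. Lemma 6 gives
$$
\langle s\rangle\ge1-o(1). \tag{6}
$$

**Step 1: a recursion for closed walks.** We claim that for fixed $k\ge2$, uniformly in $x$,
$$
w_k(x)\ge\sum_{i+j=k-2}w_i(x)\,(Vw_j)(x)-o(1). \tag{7}
$$
For $y\ne x$, let $w_j^{(x)}(y)$ be the weight of the closed walks of length $j$ at $y$ that avoid $x$. Count the closed walks at $x$ whose first excursion leaves and returns through the same neighbor. This gives
$$
w_k(x)\ge\sum_{i+j=k-2}w_i(x)\sum_{y\ne x}V_{xy}\,w_j^{(x)}(y).
$$
Moreover,
$$
\sum_{y\ne x}\big(w_j(y)-w_j^{(x)}(y)\big)\le\sum_{l=1}^{j-1}\sum_y(H^l)_{yx}(H^{j-l})_{xy}\le j\,w_j(x).
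$$
Now (7) follows from (5) and $\max V_{xy}\to0$.

**Step 2: the generating function.** Fix a small $\varepsilon>0$, and put $z=2+\varepsilon$ and $\eta=\varepsilon^{1/3}$. Choose $m$ so large that $5\sum_{l\ge m-1}(l+1)2^lz^{-l-2}\le\varepsilon/4$. Define
$$
g_x=\sum_{k=0}^mw_k(x)z^{-k-1},\qquad a_x=(2+2\varepsilon)g_x-1 .
$$
By (5) and (7), $zg_x-1\ge g_x(Vg)_x-\varepsilon/4-o(1)$. Since $g_x\ge1/z>1/3$, for large $n$ we obtain
$$
a_x>g_x(Vg)_x\ge0\qquad(x\in S). \tag{8}
$$
Divide by $a_x$, sum over $x$ and symmetrize:
$$
|S|\ge\sum_{x,y}V_{xy}\frac{g_xg_y}{\sqrt{a_xa_y}}
=\frac1{(1+\varepsilon)^2}\sum_{x,y}V_{xy}\frac{1+a_x}{2\sqrt{a_x}}\cdot\frac{1+a_y}{2\sqrt{a_y}}
\ge\frac1{(1+\varepsilon)^2}\sum_xs_x\frac{1+a_x}{2\sqrt{a_x}}.
$$
Let $Z=\{x:|a_x-1|>\eta\}$. The factor $(1+a_x)/(2\sqrt{a_x})$ is at least $1$ everywhere and at least $1+c\eta^2$ on $Z$. Together with (6), this gives, for large $n$,
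$$
\langle s\mathbf 1_Z\rangle\le C\eta. \tag{9}
$$
Here and in the rest of this proof, $c$ and $C$ are absolute constants.

Outside $Z$ we have $|g_x-1|\le C\eta$. So (8) gives $\sum_{y\notin Z}V_{xy}\le1+C\eta$ for $x\notin Z$. Hence, for all $x$,
$$
(s_x-1)_+\le s_x\mathbf 1_Z(x)+C\eta+\sum_{y\in Z}V_{xy}.
$$
By (9) and the symmetry of $V$, the right side has average at most $C\eta$. The numbers $s_x$ do not depend on $\varepsilon$, so (6) now implies
$$
\langle|s-1|\rangle\to0 . \tag{10}
$$
Combining (9) and (10), we get $\langle\mathbf 1_Z\rangle\le C\eta$ for large $n$.

**Step 3: the moments.** Recall that $c_0=1$, $c_1=0$ and $c_k=\sum_{i+j=k-2}c_ic_j$. We first show by induction that
$$
\langle(c_k-w_k)_+\rangle\to0. \tag{11}
$$
This is clear for $k\le1$. If it holds for $j$, then by (10)
$$
\langle(c_j-Vw_j)_+\rangle\le c_j\langle|s-1|\rangle+5\langle(c_j-w_j)_+\rangle\to0 .
$$
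The induction step now follows from (7).

For the reverse bound, fix $k$ and take $m\ge k$ in Step 2. We have
$$
\sum_{l\ge0}c_lz^{-l-1}=\tfrac12\big(z-\sqrt{z^2-4}\big)\ge1-\sqrt\varepsilon,
$$
and the terms with $l>m$ contribute at most $\varepsilon$. For $x\notin Z$, the bound $g_x\le1+C\eta$ therefore yields
$$
z^{-k-1}(w_k(x)-c_k)_+\le C\eta+\sum_{l\le m}(c_l-w_l(x))_+ .
$$
Using (5) on $Z$ and then (11), we get $\limsup\langle(w_k-c_k)_+\rangle\le C3^k\eta$. Letting $\varepsilon\to0$ completes the proof. ∎

## 5. Proof of Theorem 3

The lower bound follows from Theorem 1. For the upper bound, a random graph need not work, since it may contain rare neighborhoods that create outlying eigenvalues. We instead build the graph in three stages. We first sample a Chung–Lu graph with slightly reduced degrees and discard $o(n)$ vertices. We then reattach these vertices one at a time, using the semicircle law of the remaining graph to avoid creating outliers. Finally, we supply the few missing edges with a cruder expander.

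The second stage uses a weighted form of the upper barrier argument of Batson, Spielman and Srivastava [5].

**Lemma 8 (Barrier).** *Let $\Sigma\succ0$, $u_0>\operatorname{tr}\Sigma$ and $\Delta=\|\Sigma\|/(1-\operatorname{tr}\Sigma/u_0)$. Vectors $\xi_1,\xi_2,\dots$ are to be chosen in turn. Each is taken from the support of a finitely supported distribution, which may depend on the earlier choices and satisfies $\mathbb E\,\xi\xi^\top\preceq\Sigma$. Then they can be chosen so that $\sum_{i\le j}\xi_i\xi_i^\top\prec(u_0+j\Delta)I$ for all $j$.*

**Lemma 9 (A crude expander).** *For every $L\ge1$ there is $C_L$ with the following property. Let $r_1,\dots,r_N$ be integers with even sum and mean $\bar r$, such that $C_L\le r_x\le L\bar r$ and $2L^2\bar r\le N$. Then some multigraph with degrees $r_x$ has $\lambda\le C_L/\sqrt{\bar r}$.*

### 5.1 Proof of Lemma 8

Put $\varphi=\operatorname{tr}\Sigma/u_0$. Let $X$ be the sum after $j$ steps and let $u=u_0+j\Delta$. We maintain the conditions
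$$
X\prec uI,\qquad \Phi:=\operatorname{tr}\big(\Sigma(u-X)^{-1}\big)\le\varphi .
$$
Let $W=(u+\Delta-X)^{-1}$ and $\omega=\Phi-\operatorname{tr}(\Sigma W)$. Then $\omega\ge\Delta\operatorname{tr}(\Sigma W^2)>0$, and
$$
\mathbb E\Big[\xi^\top W\xi+\frac{\xi^\top W\Sigma W\xi}{\omega}\Big]\le\operatorname{tr}(\Sigma W)+\frac{\|\Sigma\|}\Delta<\varphi+(1-\varphi)=1 .
$$
Choose $\xi$ for which the bracket is less than $1$. Since $\xi^\top W\xi<1$, we have $X+\xi\xi^\top\prec(u+\Delta)I$. By the Sherman–Morrison formula, the new potential is
$$
\operatorname{tr}(\Sigma W)+\frac{\xi^\top W\Sigma W\xi}{1-\xi^\top W\xi}\le\operatorname{tr}(\Sigma W)+\omega=\Phi .\qquad∎
$$

### 5.2 Proof of Lemma 9

Implicit constants depend only on $L$. Let $C_1=4\sqrt{32L}+1$ and $w_x=r_x-2C_1\sqrt{r_x}$. If $C_L$ is large, then $w_x\ge r_x/2$, and so
$$
p_{xy}:=\frac{w_xw_y}{\sum_iw_i}\le\frac{2r_xr_y}{N\bar r}\le1 .
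$$
Let $\mathbf e_x$ be the standard basis vectors. For each pair $e=\{x,y\}$ with $x\neq y$, define
$$
u_e=\Big((r_xr_y)^{-1/4}(\mathbf e_x+\mathbf e_y),\ \ (r_x\bar r)^{-1/4}\mathbf e_x+(r_y\bar r)^{-1/4}\mathbf e_y\Big)\in\mathbb R^N\oplus\mathbb R^N .
$$
Then $\|u_e\|^4\le16L/(r_xr_y)$. The matrix $(u_eu_e^\top)^2$ is at most $\|u_e\|^4$ times the projection onto the four coordinates supporting $u_e$. Hence $\|\sum_ep_e(u_eu_e^\top)^2\|\le32L/\bar r$. Lemma 4 gives a simple graph $(a_e)$ such that $X=\sum_e(a_e-p_e)u_eu_e^\top$ has norm at most $4\sqrt{32L/\bar r}$.

The off-diagonal entries of the first block of $X$ are $(a_{xy}-p_{xy})/\sqrt{r_xr_y}$. Removing the diagonal at most doubles the norm, and $p_{xx}/r_x\le1/\bar r$. Thus, with $a_{xx}=0$,
$$
\Big\|\Big(\frac{a_{xy}-p_{xy}}{\sqrt{r_xr_y}}\Big)_{x,y}\Big\|=O(\bar r^{-1/2}). \tag{12}
$$
The diagonal of the second block of $X$ shows that the degree of $x$ differs from $w_x$ by at most $C_1\sqrt{r_x}$. So $x$ still lacks between $C_1\sqrt{r_x}$ and $3C_1\sqrt{r_x}$ half-edges.

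Call $x$ *large* if $r_x\ge\bar r/2$ and *small* if $r_x<\bar r/(20L)^2$. There are at least $N/(2L)$ large vertices. Give each missing half-edge at a small vertex $x$ the weight $r_x^{-1/2}$. Sort these half-edges by decreasing weight, and join them to the large vertices in cyclic order.

A large vertex receives at most $\frac3{10}C_1\sqrt{\bar r}+1\le C_1\sqrt{\bar r/2}$ of them, so it has enough free half-edges. The weight it receives exceeds the average by at most the largest single weight, so it is at most $6LC_1+1$. The remaining half-edges are even in number, and none is at a small vertex. Pair them arbitrarily.

After division by $\sqrt{r_xr_y}$, the adjacency matrix of the added edges has all row sums $O(\bar r^{-1/2})$, and hence norm $O(\bar r^{-1/2})$. By (12), the normalized adjacency matrix of the final graph is within $O(\bar r^{-1/2})$ of a positive semidefinite matrix of rank one. Weyl's inequalities finish the proof. ∎

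### 5.3 The construction

**Step 0: splitting the hubs.** It suffices to prove the upper bound when $\max d_x\le L\bar d$ for an arbitrary constant $L$. Indeed, fix $J\ge2$, and split each degree $d_x>2J\bar d$ into $\lceil d_x/(J\bar d)\rceil$ nearly equal integers. This adds at most $n/J$ vertices and preserves (2) and (3). The new degrees are at most $4J$ times their mean.

Given a realization of the split sequence, identify the parts of each vertex. This cannot increase
$$
\lambda=\max\{|f^\top Af|: f^\top Df=1,\ f^\top D\mathbf 1=0\},
$$
since it only restricts $f$ to functions that agree on the parts of each vertex. We obtain $\limsup\sqrt{\bar d}\,\min\lambda\le2\sqrt{1+1/J}$, and $J$ is arbitrary.

From now on, write $d=\bar d$ and assume $d_x\le Ld$. Fix $0<\varepsilon<1/2$ and put $\eta=\varepsilon/20$. The $o(\cdot)$ and $O(\cdot)$ terms may depend on $L$ and $\varepsilon$. Set
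$$
P=(d_xd_y/\mathrm{vol})_{x,y},\qquad \|X\|_D=\|D^{-1/2}XD^{-1/2}\| .
$$
By (3), we can let $K\to\infty$ so slowly that $S=\{x:d_x\ge K\sqrt d\}$ satisfies $K|S^c|=o(n)$. Then $\pi(S^c)=o(d^{-1/2})$.

**Step 1: a random core.** Let $A^0$ be the adjacency matrix of the random simple graph on $S$ with independent edge probabilities $(1-\varepsilon)P_{xy}=o(1)$. Define $H_{xx}=0$ and
$$
H_{xy}=\sqrt d\;\frac{A^0_{xy}-(1-\varepsilon)P_{xy}}{\sqrt{d_xd_y}}\quad(x\ne y),\qquad\sigma_x=\sum_yH_{xy}^2 .
$$
Then $|H_{xy}|\le1/K$, and $\mathbb EH_{xy}^2=(1-\varepsilon)(1-(1-\varepsilon)P_{xy})/n$ for $x\neq y$. By Wigner's theorem under the Lindeberg condition [4, Theorem 2.9], the spectral distribution of $H$ converges in probability to the semicircle law of variance $1-\varepsilon$. (The zero diagonal and the uniform factors $1+o(1)$ in the variances are harmless, by the Hoffman–Wielandt inequality.)

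Apply Lemma 3 with $t_0=1+K^{-1/2}$; this is allowed because $K\le L\sqrt d=n^{o(1)}$. Since $\mathcal H(t)\to I$ as $|t|\to\infty$, both $\mathcal H(t_0)$ and $\mathcal H(-t_0)$ are positive definite with probability $1-o(1)$. For $t=\pm t_0$,
$$
\Big|\frac{tH_{xy}}{t^2-H_{xy}^2}-\frac{H_{xy}}t\Big|\le\frac{2H_{xy}^2}K .
$$
A symmetric matrix is dominated by the diagonal matrix of its absolute row sums. Therefore
$$
\pm H\preceq(1+o(1))\operatorname{diag}(1+\sigma_x).
$$
On $U_0=\{x\in S:\sigma_x\le1\}$, this gives $\|H_{U_0}\|\le2+o(1)$.

We have $\mathbb E\sigma_x\le1-\varepsilon$. Since $H_{xy}^2\le\sqrt d/(Kd_x)$, we also have $\operatorname{Var}\sigma_x\le\sqrt d/(Kd_x)$. Chebyshev's inequality gives $\mathbb E\,\pi(S\setminus U_0)\le1/(\varepsilon^2K\sqrt d)$. We can therefore fix realizations for which the semicircle limit holds, $\|H_{U_0}\|\le2+o(1)$, and $\pi(U_0^c)=o(d^{-1/2})$. The diagonal of $P$ is negligible, so
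$$
\|(A^0-(1-\varepsilon)P)_{U_0}\|_D\le3/\sqrt d. \tag{13}
$$

We next remove the vertices of atypical degree, by a standard core argument (compare [2]). Let $Z_0$ be the set of $x\in U_0$ whose degree in $U_0$ differs from $(1-\varepsilon)\pi(U_0)d_x$ by more than $\eta d_x$. Testing (13) on $D^{1/2}\mathbf 1_{U_0}$ gives $\pi(Z_0)\le\beta:=9/(\eta^2d)$.

Starting from $Z=Z_0$, repeatedly add to $Z$ any $x\in U_0\setminus Z$ with more than $\eta d_x$ neighbors in $Z$. Counting the edges in $Z$ and using (13), we have at all times
$$
\eta\,(\pi(Z)-\pi(Z_0))\le\pi(Z)^2+3\pi(Z)/\sqrt d .
$$
If $\pi(Z)$ ever exceeded $2\beta$, then at the first such time $\pi(Z)\le2\beta+L/n=o(1)$. The left side would be at least $\eta\pi(Z)/2$ and the right side would be $o(\pi(Z))$, a contradiction. So the final set $U=U_0\setminus Z$ satisfies
$$
\pi(U^c)=o(d^{-1/2}),\qquad|U^c|=o(n),\qquad|\deg_U(x)-(1-\varepsilon)d_x|\le3\eta d_x\quad(x\in U). \tag{14}
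$$
The second estimate follows from the first, since $d_x\ge K\sqrt d$ on $S$. We keep only the edges within $U$.

**Step 2: attaching the other vertices.** Put $z=2+\varepsilon$ and
$$
Q=(z-H_U)^{-1}+(z+H_U)^{-1}.
$$
Then $Q\succeq(2/z)I$ and $\|Q\|=O(1)$. By interlacing, $H_U$ has the same semicircle limit as $H$. Hence
$$
\frac1n\operatorname{tr}Q\longrightarrow\frac4{z+\sqrt{z^2-4(1-\varepsilon)}}<2 . \tag{15}
$$

Process the vertices $x\notin U$ in turn. When $x$ is reached, let $Y_x$ be the set of $y\in U$ that have so far received fewer than $\eta d_y$ new edges. Then $\pi(Y_x^c)\le(1+1/\eta)\pi(U^c)=o(d^{-1/2})$. Draw $d_x$ independent samples from $\pi$ conditioned on $Y_x$, and let $N^x\in\mathbb Z^U$ be the vector of counts. Define
$$
b_x=\sqrt{d/d_x}\;D_U^{-1/2}(N^x-\mathbb EN^x),\qquad\xi_x=Q^{1/2}b_x .
$$
The covariance of $N^x$ is at most $d_x\operatorname{diag}(\pi_y)/\pi(Y_x)$, so $\mathbb E\,b_xb_x^\top\preceq I/(n\pi(Y_x))$. For large $n$ it follows that
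$$
\mathbb E\,\xi_x\xi_x^\top\preceq\Sigma:=\frac{Q}{n(1-d^{-1/2})} .
$$
By (15), $\operatorname{tr}\Sigma\le2$, and $\|\Sigma\|=O(1/n)$. There are $o(n)$ steps, so Lemma 8 with $u_0=2+\varepsilon/2$ provides outcomes with $\sum_x\xi_x\xi_x^\top\prec zI$. Join $x$ to $y$ by $N^x_y$ edges, and let $A_1$ be the adjacency matrix of the whole graph built so far.

Every $x\notin U$ now has degree exactly $d_x$. Since $\|b_x\|^2\le z^2/2$, we have $N^x_y=O(\sqrt{d_y})=o(d_y)$. Thus each $y\in U$ receives at most $2\eta d_y$ new edges in total.

Let $F$ be the matrix with rows $b_x^\top$. Then $F(z\mp H_U)^{-1}F^\top\preceq FQF^\top\preceq zI$. Taking Schur complements gives
$$
\left\|\begin{pmatrix}H_U&F^\top\\F&0\end{pmatrix}\right\|\le z. \tag{16}
$$
Let $E=A_1-P+\varepsilon P_U$. The matrix $\sqrt d\,D^{-1/2}ED^{-1/2}$ differs from the matrix in (16) by a diagonal matrix of norm $o(1)$, and by the different centering of the rows and columns outside $U$. The latter difference has squared Frobenius norm at most
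$$
2d\sum_{x\notin U}\pi_x\sum_{y\in[n]}\pi_y\Big(\frac{\mathbf 1_{Y_x}(y)}{\pi(Y_x)}-1\Big)^2=2d\sum_{x\notin U}\pi_x\frac{\pi(Y_x^c)}{\pi(Y_x)}=o(1).
$$
Hence
$$
\|E\|_D\le(2+\varepsilon+o(1))/\sqrt d. \tag{17}
$$

**Step 3: completing the degrees.** The vector of missing degrees is
$$
r=(P-A_1)\mathbf 1=\varepsilon P_U\mathbf 1-E\mathbf 1 .
$$
It has even sum and vanishes outside $U$. By (14) and Step 2, $\frac34\varepsilon d_x\le r_x\le\frac54\varepsilon d_x$ on $U$. Its mean over $U$ is thus at least $\varepsilon d/2$. Lemma 9, with $3L$ in place of $L$, gives a multigraph $A_2$ on $U$ with degrees $r_x$. Writing $P_2=rr^\top/\sum r_x$, we have
$$
\|A_2-P_2\|_D\le\max_x\frac{r_x}{d_x}\cdot\frac{C_{3L}}{\sqrt{\varepsilon d/2}}\le2C_{3L}\sqrt{\varepsilon/d}. \tag{18}
$$

The graph $A=A_1+A_2$ has exactly the prescribed degrees. So $\lambda=\|\Pi D^{-1/2}AD^{-1/2}\Pi\|$, where $\Pi=I-vv^\top$. Decompose
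$$
A=E+(A_2-P_2)+P-\varepsilon P_U+P_2 .
$$
The term $P$ contributes nothing. Since $\|\Pi D^{1/2}\mathbf 1_U\|^2\le\mathrm{vol}\cdot\pi(U^c)$, the term $P_U$ contributes at most $\pi(U^c)=o(d^{-1/2})$. By the formula for $r$ and (17), the term $P_2$ contributes
$$
\frac{\|\Pi D^{-1/2}r\|^2}{\sum r_x}\le\frac{2\varepsilon^2\pi(U^c)+18/d}{\varepsilon/2}=o(d^{-1/2}).
$$
With (17) and (18), this gives $\sqrt d\,\lambda\le2+\varepsilon+2C_{3L}\sqrt\varepsilon+o(1)$. Since $\varepsilon$ is arbitrary, Theorem 3 follows. ∎

## 6. Proof of Theorem 4

The extremal graphs consist of a regular graph on vertices of degree $\delta$, whose remaining edges go to a small proportion of hubs. Lemma 10 analyzes this construction. Lemma 11 supplies the matching lower bound when all edges of the low-degree vertices go to hubs.

**Lemma 10.** *Let $r$ be an integer with $r=0$ or $3\le r<\delta$, and let $d\ge2\delta-r$. Put $\beta=(\delta-r)/(d-\delta)$ and*
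$$
\tau=\begin{cases}(d-\delta)^{-1/2},&r=0,\\[2pt] \max\{2q/\delta,\ \beta q/(q^2-1)\},& r\ge3,\ q=\sqrt{r-1}.\end{cases}
$$
*Then $\Lambda_2(\delta,d)\le\max\{\tau,r/\delta-\beta\}$ and $\Lambda(\delta,d)\le\max\{\tau,|r/\delta-\beta|\}$, even if only simple graphs are allowed.*

**Lemma 11.** *Assume that $d\ge2\delta+2$, or that $\delta=1$ and $d\ge2$. Every connected graph with minimum degree at least $\delta$ and average degree at most $d$ has $\rho\ge(d-\delta)^{-1/2}$.*

### 6.1 Proof of Lemma 10

Let $m\to\infty$ through even integers, and let $\Gamma$ be an $r$-regular graph on $m$ vertices, which we call *low*. For $r\ge3$, Friedman's theorem [12] lets us choose $\Gamma$ with all nontrivial adjacency eigenvalues at most $2q+o(1)$ in absolute value.

Add one *hub*. Join it to each low vertex by $\delta-r$ edges, and give it $\lfloor m(d-2\delta+r)/2\rfloor$ loops. Its degree $\Delta$ lies between $m(d-\delta)-2$ and $m(d-\delta)$. The resulting graph has minimum degree $\delta$ and average degree at most $d$.

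The nontrivial eigenvalues of its matrix $M$ are those of $\Gamma$ divided by $\delta$, together with the eigenvalue
$$
\frac r\delta-\frac{m(\delta-r)}\Delta=\frac r\delta-\beta+o(1)
$$
coming from functions constant on $\Gamma$. By Lemma 5 and the comment after it, it remains to show that $\rho\le\tau+o(1)$.

Root the universal cover at a hub. Let $g=q/(q^2-1)$ if $r\ge3$, and $g=\sqrt{d-\delta}/\delta$ if $r=0$. For a parent $x$ and a child $y$, use the inequality
$$
2|f(x)f(y)|\le\zeta f(x)^2+\zeta^{-1}f(y)^2,\qquad
\zeta=\begin{cases}\Delta^{-1/2},&y\text{ is a hub},\\ 1/q,&x\text{ and }y\text{ are low},\\ g,&x\text{ is a hub and }y\text{ is low}.\end{cases}
$$
Sum over all edges. Then $\rho$ is at most the largest ratio of the resulting coefficient of $f(y)^2$ to the degree of $y$.

If $r\ge3$ and $y$ is low, the coefficient is $q+(r-1)/q+o(1)$ or $1/g+r/q+o(1)$, according to the type of its parent. Both equal $2q+o(1)$. If $r=0$ and $y$ is low, it is $1/g+o(1)$. If $y$ is a hub, it is at most $m(\delta-r)g+2\sqrt\Delta=(\beta g+o(1))\Delta$. In every case the ratio is at most $\tau+o(1)$. ∎

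### 6.2 Proof of Lemma 11

Suppose that $\rho<z<(d-\delta)^{-1/2}$. Then $z<1$, and for $\delta\ge2$,
$$
z^2<\frac1{\delta+2}\le\frac{\delta-1}{\delta^2}. \tag{19}
$$
Apply Lemma 2 with $S=[n]$, and put $u_x=d_x/g_x$ and $\zeta_e=u_{o(e)}\gamma_e$. The identities (4) become
$$
zd_x=u_x+\sum_{o(e)=x}\zeta_e,\qquad\zeta_{\bar e}=\frac1{u_{o(e)}+\zeta_e}. \tag{20}
$$

A finite tree has $\rho=1$, so our graph has a nonempty $2$-core $\mathcal C$. Vertices outside $\mathcal C$ exist only if $\delta=1$, and they form trees hanging from $\mathcal C$. For $x\notin\mathcal C$, let $\zeta_x$ be the value of $\zeta$ on the edge from the parent of $x$ to $x$. By (20),
$$
zd_x=\frac1{\zeta_x}+\sum_{y\text{ child of }x}\zeta_y .
$$
Induction from the leaves gives $1/\zeta_x\le zd_x-(d_x-1)/z\le z$. Now sum the first identity of (20) over all vertices, and reverse the edges of the core:
$$
z^2\,\mathrm{vol}=\sum_{x\notin\mathcal C}z\Big(\zeta_x+\frac1{\zeta_x}\Big)+\sum_{x\in\mathcal C}z\Big(u_x+\sum_{\substack{e\in\vec E(\mathcal C)\\ o(e)=x}}\frac1{u_x+\zeta_e}\Big). \tag{21}
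$$
We claim that each vertex contributes at least $1+z^2\delta$ to (21). For $x\notin\mathcal C$, this follows from $\zeta_x\ge1/z>1$ and $\delta=1$.

Let $x\in\mathcal C$ have degree $k$ in the core, so that $k\ge\max\{2,\delta\}$. Its children have $\zeta_y\ge z$. Hence $u_x+\sum\zeta_e\le zk$, where the sum is over its $k$ core edges. Write $u_x=zks$ with $0<s<1$. By the arithmetic–harmonic mean inequality, the contribution of $x$ is at least
$$
z^2ks+\frac k{1+(k-1)s}=1+z^2ks+\frac{(k-1)(1-s)}{1+(k-1)s}.
$$
It thus suffices to show, when $ks<\delta$, that
$$
z^2(\delta-ks)\big(1+(k-1)s\big)\le(k-1)(1-s).
$$
If $\delta=1$, the left side is at most $1-s-k(k-1)s^2\le1-s$, which is enough. If $\delta\ge2$, use $\delta-ks\le\delta(1-s)$, $1+(k-1)s\le k$ and (19). The left side is then at most $(1-1/\delta)k(1-s)\le(k-1)(1-s)$.

This proves the claim. By (21), $z^2\bar d\ge1+z^2\delta$, which contradicts $z^2(d-\delta)<1$. ∎

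### 6.3 Proof of Theorem 4 and Corollary 1

For the sequences defining $\Lambda$ and $\Lambda_2$ we have $\max\pi_x\to0$. So $\lambda\ge\lambda_2\ge\rho-o(1)$ by Lemma 1(ii). We may assume the graphs are connected, since otherwise $\lambda_2=1$.

*Part (a).* The lower bounds follow from Lemma 11, whose hypothesis is implied by $d\ge\delta(\delta+1)$. For the upper bounds, take $r=0$ in Lemma 10. Here $\beta=\delta/(d-\delta)$, which is at most $(d-\delta)^{-1/2}$ exactly when $d\ge\delta(\delta+1)$.

*Part (b).* Let $d=\delta(\delta+2q)/(q+1)^2$. The function $(\lambda/2+1/\delta)^2-(1+\lambda)/d$ is strictly increasing for $\lambda\ge0$ and vanishes at $2q/\delta$. So Theorem 1 with $k=\delta$ gives the lower bound. For the upper bound, take $r=q^2+1$ in Lemma 10. Then
$$
\beta=\frac{(q+1)^2}\delta\le1,\qquad\frac r\delta-\beta=-\frac{2q}\delta,\qquad\frac{\beta q}{q^2-1}=\frac{q+1}{q-1}\cdot\frac q\delta\le\frac{2q}\delta .
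$$
The first inequality is the requirement $d\ge2\delta-r$, and the last uses $q\ge3$.

*Part (c).* Put $r=2\delta-d$. Expanding $\sum_e(1-\delta/d_{o(e)})(1-\delta/d_{t(e)})\ge0$ gives $\delta^2\sum_em_e^2\ge rn$. Lemma 7 then yields $\rho^2/4+\delta^{-2}\ge r/\delta^2$, which is the lower bound. In Lemma 10 we have $\beta=1$ and $r/\delta-\beta<0$. Finally, $q/(q^2-1)\le2q/\delta$ is equivalent to $d\le\frac32\delta-2$. ∎

*Proof of Corollary 1.* Theorems 1 and 4(a) give
$$
\Lambda(\delta,d)\ge\max\Big\{\frac1{\sqrt{d-1}},\ \frac2{\sqrt d}-\frac2\delta\Big\}.
$$
For $\kappa\le1$, Lemma 10 with $r=0$ gives the matching upper bound. For $\kappa=1+q$ with $q=\sqrt j\ge3$, take $r=j+1$. Then $\beta\sim(q+1)^2/\delta$, and the computation in part (b) gives $\Lambda\le(2q+o(1))/\delta=(2-2/\kappa+o(1))/\sqrt d$. For $\kappa=\infty$, use Friedman's theorem for $\lfloor d\rfloor$-regular graphs.

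Finally, $\Lambda$ is nondecreasing in $\delta$. So for finite $\kappa$ we have $\limsup\sqrt d\,\Lambda\le2-2/\kappa'$, where $\kappa'$ is any number of the form $1+\sqrt j$ with $j\ge9$ that exceeds $\kappa$. ∎
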